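# The Orders of Newton's Method and Its Trapezoidal Variant at Isolated Roots of Integer Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which numbers greater than one can be the R-order of convergence of Newton's method, or of its trapezoidal variant, at an isolated root of a polynomial system with integer coefficients. The root may be singular, and the order must be attained from an open set of starting points having density one at the root. The numbers that occur are exactly the limits of computable sequences of rationals. Any two of them can be prescribed for the two methods on one system of eleven equations with a singular root. For example, Newton's method can have order $\pi$ while the variant has order $e$, from the same starting points. These orders persist under perturbations of sufficiently high order. When such an order is irrational, the computational order of convergence on our system has no limit. Finally, no algorithm can decide, for systems of this kind, which method needs fewer evaluations at high accuracy.

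**Keywords**—Newton's method, Nonlinear systems, Singular roots, Order of convergence, Function evaluations.

## 1. INTRODUCTION

Iterative methods for nonlinear equations are usually compared by their orders of convergence. Weerakoon and Fernando [1] derived a variant of Newton's method from the trapezoidal rule and proved that its order at a simple root is at least three. They measured the orders actually attained by a computational order of convergence, and concluded from their tests that the variant saves evaluations. Both the method and the measurement have been carried over to systems [2,3].

An error equation generally gives only a lower bound for the order. In this study, we ask what the actual order can be. For one analytic equation with a simple root, a finite order is an integer. For a dominant analytic iteration in two variables with a superattracting fixed point, Favre and Jonsson [4] proved that the order from almost every nearby point is a quadratic integer. At a singular root the iteration need not be analytic. There, the classical theory proves linear convergence of Newton's method under regularity assumptions, from a starlike set of density one [5,6], and finds more complicated behaviour at irregular singularities [7].

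We give a complete answer for isolated roots of integer polynomial systems and for starting sets of density one. A number greater than one is an order of either method if and only if it is the limit of a computable sequence of rationals. Moreover, the orders of the two methods on the same system are independent. Our examples have eleven equations, a singular root, and a large degree that depends on the prescribed orders.

We know of no earlier polynomial system on which either method has a transcendental order from an open set. The closest result is the transcendental dynamical degree of Bell, Diller and Jonsson [8], which concerns the degrees of the iterates of a rational map. A description of dynamical growth rates in terms of computability was given, in another setting, by Hochman and Meyerovitch [9].

The proof first builds a rational iteration whose exponents run a counter machine. This uses known ideas: simulation of machines by piecewise linear maps [10], and the passage from rational to piecewise linear maps by taking logarithms [11]. The main step is to make the two methods follow such an iteration. The chords of a parabola are transversal to it, and this allows us to prescribe the Newton step along a parabolic cylinder to any finite order. Three further equations bring typical starting points close to the cylinder in two steps.

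## 2. PRELIMINARY RESULTS

Throughout, $|\cdot|$ is the maximum norm.

**DEFINITION 2.1.** Let $z_n\to\alpha$ in $\mathbb R^d$, with $z_n\ne\alpha$, and put $L_n=\ln(1/|z_n-\alpha|)$. The sequence has *order* $\rho$ if

$$\lim_{n\to\infty}L_n^{1/n}=\rho .$$

This is the exact form of the R-order [12]. The *computational order of convergence* of [1] is

$$\mathrm{COC}_n=\frac{L_{n+1}-L_n}{L_n-L_{n-1}} .$$

**DEFINITION 2.2.** An open set $U$ has *density one* at $\alpha$ if the proportion of the ball $|z-\alpha|<r$ lying in $U$ tends to one as $r\to0$. A method has *typical order* $\rho$ at $\alpha$ if, from every point of such a set, its iterates are defined and converge to $\alpha$ with order $\rho$.

**DEFINITION 2.3.** A real number is *limit computable* if it is the limit of a sequence of rationals produced by an algorithm. No rate of convergence is required.

All real algebraic numbers, $\pi$ and $e$ are limit computable. So are some numbers whose digits cannot be computed.

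**DEFINITION 2.4.** A *machine* has five counters $c_1,\dots,c_5$, which hold nonnegative integers and are initially zero. It has finitely many states, labelled by integers in $[S,2S)$ for some integer $S\ge2$, one of which is initial. Its *situation* is $\sigma=(m,b_1,\dots,b_5)$, where $m$ is the current label and $b_i=\min(c_i,1)$.

Each situation determines the next label $m'$, increments $\delta_i\in\{-1,0,1\}$ of the counters, and an integer *gain* $k\ge0$. We require that $\delta_i\ge0$ if $b_i=0$. If $k=0$, we require that $m'>m$ and that all $\delta_i=0$. Hence, in every situation,

$$k-\delta_i\ge0,\qquad 2^km'\ge m+1. \tag{2.1}$$

Let $m_n$ be the label after $n$ steps and $\Gamma_n$ the sum of the first $n$ gains. The *speed* of the machine is $\lim\Gamma_n/n$, if this exists.

We use Minsky's theorem [13, Chapter 14]: every Turing machine can be effectively simulated by a finite control with two counters that can be increased, decreased and tested for zero. The first part of the next proof is a known argument on densities of computable sets [14].

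**LEMMA 2.5.** *Every limit computable $\beta>0$ is the speed of a machine. The machine can be computed from an algorithm for a rational sequence tending to $\beta$ and an integer $\kappa$ with $1/\kappa<\beta<\kappa$.*

PROOF. The number $\theta=(\kappa\beta-1)/((\kappa-1)(1+\beta))$ lies in $(0,1)$ and satisfies

$$\beta=\frac{\kappa\theta+(1-\theta)}{\theta+\kappa(1-\theta)}. \tag{2.2}$$

Let $\theta_j\to\theta$ be a computable sequence of rationals. Define an infinite word as follows. Letter $j+1$ is A if fewer than $j\theta_j$ of the first $j$ letters are A, and is B otherwise. Given $\eta>0$, for large $j$ no A is added while the frequency of A exceeds $\theta+\eta$, and no B is added while it is below $\theta-\eta$. Thus the frequency of A tends to $\theta$.

By Minsky's theorem, a program using counters 4 and 5 announces the letters of this word in turn through its states. Counters 1 and 2 will hold the numbers $n_A,n_B$ of letters of each kind announced so far. A *round* consists of three parts.

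1. Move the contents of counter 1 to counter 3 and back, one unit per step, with gain $\kappa$ at each step.
2. Do the same with counter 2, with gain 1 at each step, following each step by $\kappa-1$ idle steps of gain 0.
3. Perform one instruction of the program, and update $n_A$ or $n_B$ if a letter is announced.

All other steps have gain 1. The idle steps form chains without cycles, so the states can be labelled as required, for any sufficiently large $S$.

A round has $2n_A+2\kappa n_B+O(1)$ steps and total gain $2\kappa n_A+2n_B+O(1)$. By (2.2), the ratio of gain to length tends to $\beta$. Therefore $\Gamma_n/n\to\beta$ along the ends of rounds. A round with $n_A+n_B=j$ has $O(j)$ steps. It is preceded by a round for every smaller value of $n_A+n_B$, and so by at least $j(j-1)$ steps. Hence an unfinished round does not affect the limit. ■

## 3. NUMERICAL SCHEMES

### 3.1. Newton's Method (NM) and Its Variant (VNM)

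For $F:\mathbb R^d\to\mathbb R^d$, NM sends $z$ to

$$z^*=z-F'(z)^{-1}F(z), \tag{3.1}$$

and VNM [1,2] sends $z$ to

$$z-2\,[F'(z)+F'(z^*)]^{-1}F(z). \tag{3.2}$$

We call these method 1 and method 2. Neither changes when $F$ is multiplied by a nonzero constant, so it suffices to construct systems with rational coefficients.

### 3.2. A Rational Scheme That Runs a Machine

Fix a machine with gains at most $\kappa$, and a sign $\mu=\pm1$. We use the eight variables $x=(p,q,x_0,x_1,\dots,x_5)$, and write

$$\varepsilon=x_0/p,\qquad y_i=x_i/p\quad(1\le i\le5),\qquad h=q-\mu p^2 .$$

The label $m$ will be stored as $p\approx\varepsilon^m$, and the counter $c_i$ as $\ln y_i\approx2^{-c_i}\ln\varepsilon$.

For a situation $\sigma$, put

$$\hat\varepsilon=\varepsilon^{2^k},\qquad \hat y_i=y_i^{\,2^{k-\delta_i}},\qquad \hat p=\hat\varepsilon^{\,m'},$$

$$T_\sigma=(\hat p,\ \hat p\hat\varepsilon,\ \hat p\hat y_1,\dots,\hat p\hat y_5),\qquad 
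\omega_\sigma=\varepsilon^{m^2}p^{-2m}\prod_{i=1}^5\left(y_i^4/\varepsilon^3\right)^{b_i}.$$

All exponents are integers by (2.1). Let $A=2^\kappa(2S+3)$ and $J=2A+2$. Define the rational map $R$ by

$$(R_p,R_{x_0},\dots,R_{x_5})=\frac{\sum_\sigma\omega_\sigma^J\,T_\sigma}{\sum_\sigma\omega_\sigma^J},\qquad R_q=\mu R_p^2. \tag{3.3}$$

Its components have a common denominator $Q$ that is a polynomial in $p,x_0,\dots,x_5$ with positive integer coefficients.

Given an integer $K\ge4S+1$, let $\Omega_\sigma$ be the set of points with $0<\varepsilon<1$ and

$$\tfrac12\le p/\varepsilon^m\le2,\qquad |h|\le\varepsilon^K,\qquad
\begin{cases}\varepsilon^{1.1}\le y_i\le\varepsilon^{0.9}&\text{if }b_i=0,\\ \varepsilon^{0.6}\le y_i\le1&\text{if }b_i=1.\end{cases}$$

Let $\Omega$ be the union of these sets. Estimates on $\Omega$ are asserted for sufficiently small $\varepsilon$. Their constants may depend on all fixed data, but not on the point. On $\Omega$ we have

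$$|x|=p,\qquad \tfrac12\varepsilon^{2S}\le p\le2\varepsilon,\qquad \varepsilon^K=O(\varepsilon p^2). \tag{3.4}$$

**LEMMA 3.1.** *On $\Omega_\sigma$, each component of $R$ other than $R_q$ equals the corresponding component of $T_\sigma$ times $1+O(\varepsilon)$. In particular, $R(x)=O(\varepsilon p)$.*

PROOF. Let $\tilde\sigma=(\tilde m,\tilde b)\ne\sigma$. In the quotient $\omega_{\tilde\sigma}/\omega_\sigma$, the labels contribute $O(\varepsilon^{(\tilde m-m)^2})$. Each $i$ with $\tilde b_i\ne b_i$ contributes a factor at most $\varepsilon^{0.6}$. So the quotient is $O(\varepsilon^{0.6})$.

On $\Omega_\sigma$, all components of $T_\sigma$ and $T_{\tilde\sigma}$ lie in $[\varepsilon^A,1]$. The relative error in (3.3) is therefore $O(\varepsilon^{0.6J-A})=O(\varepsilon)$. The last assertion follows from (2.1). ■

The initial configuration of the machine is represented, for small $s>0$, by

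$$\xi(s)=(s^{m_0},\ \mu s^{2m_0},\ s^{m_0+1},\dots,s^{m_0+1}).$$

**LEMMA 3.2.** *Let $N=2^\kappa K+A+1$. Consider any process which, from a point $x\in\Omega$ with $\varepsilon$ small, produces a next point*

$$x^+=R(x)+O(\varepsilon^N). \tag{3.5}$$

*If $s>0$ is small and $|x^{(0)}-\xi(s)|\le s^N$, the process continues indefinitely in $\Omega$. For some $\Lambda>0$,*

$$\ln\frac1{|x^{(n)}|}=(\Lambda+o(1))\,m_n2^{\Gamma_n},\qquad |x^{(n+1)}|\le|x^{(n)}|^{1+1/(3S)}. \tag{3.6}$$

PROOF. Put $\ell=\ln(1/\varepsilon)$ and $\ell_i=\ln(1/y_i)$. If $x\in\Omega_\sigma$, Lemma 3.1 and $N\ge A+1$ give

$$\ell^+=2^k\ell+O(\varepsilon),\qquad \ell_i^+=2^{k-\delta_i}\ell_i+O(\varepsilon),\qquad p^+=(\varepsilon^+)^{m'}(1+O(\varepsilon))=O(\varepsilon p). \tag{3.7}$$

Also $h^+=O(\varepsilon^N)$, and so $|h^+|\le(\varepsilon^+)^K$ because $N>2^\kappa K$.

We show by induction that $x^{(n)}\in\Omega_{\sigma_n}$, where $\sigma_n$ is the situation of the machine after $n$ steps. This holds for $n=0$, where $\ell$ and all $\ell_i$ equal $\ln(1/s)+O(s)$.

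Suppose it holds up to $n$. By (3.7), $p$ is at least halved at each of these steps. Since $\varepsilon\le(2p)^{1/(2S)}$, the sum of the values of $\varepsilon$ so far has a bound that is independent of $n$ and tends to zero with $s$.

The multipliers $2^k$ and $2^{k-\delta_i}$ in (3.7) are at least one. Thus $\ell$ and $\ell_i$ remain at least $\ln(1/s)-1\ge1$. Consequently, each step multiplies the quantities

$$2^{-\Gamma}\ell\qquad\text{and}\qquad2^{c_i-\Gamma}\ell_i \tag{3.8}$$

by $1+O(\varepsilon)$, where $\Gamma$ and $c_i$ are the current total gain and counter values. For small $s$, these quantities are therefore within one percent of $\ln(1/s)$ at time $n+1$. At that time $\ell_i/\ell$ lies between $0.97\cdot2^{-c_i}$ and $1.03\cdot2^{-c_i}$. This gives the required bounds on $y_i$ and completes the induction.

The values of $\varepsilon$ are summable, so the first quantity in (3.8) has a limit $\Lambda>0$. Now (3.6) follows from $\ln(1/p)=m\ell+O(1)$, (3.4) and (3.7). ■

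### 3.3. The Polynomial System

Take two machines, indexed by $\iota=1,2$, with common $S$ and $\kappa$. Use the signs $\mu_1=1$ and $\mu_2=-1$. Section 3.2 supplies $h_\iota,R_\iota,Q_\iota,\xi_\iota$, and sets $\Omega^\iota$ once $K$ is chosen. Fix

$$a=(2S+2)\bigl(6+\max_\iota\deg Q_\iota\bigr),\qquad K=5a+1,\qquad N=2^\kappa K+A+1,\qquad M=3aN .$$

*Eight equations.* Put

$$D_1=(q+p^2)(q+2p^2),\qquad D_2=(q-p^2)(q+2p^2).$$

For each $\iota$, omitting the index where possible, define

$$V=\frac{R-x}{\iota},\qquad \lambda=h'V=\frac{\mu(R_p-p)^2-h}{\iota},\qquad E=DQ\lambda,\qquad g=D^ME^{2N}. \tag{3.9}$$

Here $E$, $E/D$, $E/\lambda$ and $EV/\lambda$ are polynomial.

We want the Newton step to be $V$. For a map $H$ with invertible Jacobian, this is the equation $\mathcal LH=0$, where

$$\mathcal LH=(H'V+H)/\lambda .$$

We solve it to order $N$ along $h=0$ by a truncated series of the kind known as the Dixmier map [15]. With $f=(1,p,x_0,\dots,x_5)^T$, let

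$$G_\iota=\sum_{j=0}^N\frac{(-h)^j}{j!}\,\mathcal L^j(gf). \tag{3.10}$$

Since $Eg'/g$ is polynomial, induction on $j$ gives

$$\mathcal L^j(gf)=gP_j/E^{2j},\qquad P_j\text{ a polynomial map}. \tag{3.11}$$

Thus $G_\iota$ is a polynomial map divisible by $D_\iota^M$. Because $\mathcal L(h^jH)=jh^{j-1}H+h^j\mathcal LH$, applying $\mathcal L$ to (3.10) gives a telescoping sum, and

$$G_\iota'V+G_\iota=\frac{\lambda g\,(-h)^NP_{N+1}}{N!\,E^{2N+2}}. \tag{3.12}$$

Choose an integer $M'>\max(5M,\deg G_1,\deg G_2)$, and let $Z$ raise each coordinate of $x$ to the power $M'$. Put

$$G=G_1+G_2+Z. \tag{3.13}$$

This map vanishes to order at least $2M$ at the origin. Its top-degree part $Z$ vanishes only at the origin of $\mathbb C^8$, so $G$ has finitely many complex zeros.

*Three more equations.* Introduce variables $w,u,v$. Let $\gamma_1=5/4$ and $\gamma_2=8$, and define

$$\chi_\iota=-\frac{(v-\gamma_\iota u^2)(v-\gamma_{3-\iota}u^2)^2}{\gamma_\iota(\gamma_1-\gamma_2)^2},\qquad 
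\varphi=u^6-6\chi_1-5\chi_2,\qquad 
\psi=\chi_1\,\xi_1(u^2)+\chi_2\,\xi_2(u^2).$$

The system, in the eleven variables $z=(w,u,v,x)$, is

$$F(z)=\bigl(w,\ \ u-w^3,\ \ v+w^6,\ \ \varphi(u,v)\,x+\psi(u,v)+G(x)\bigr). \tag{3.14}$$

Its zeros are the points $(0,0,0,x)$ with $G(x)=0$. They are finite in number and include the origin, where $F'$ has rank three. The coefficients of $F$ are rational and can be computed from the two machines.

## 4. ANALYSIS OF CONVERGENCE

**THEOREM 4.1.**

*(a) If NM or VNM has typical order $\rho\in(1,\infty)$ at an isolated root of a polynomial map $F:\mathbb R^d\to\mathbb R^d$ with integer coefficients, then $\rho$ is limit computable.*

*(b) Let $\rho_1,\rho_2>1$ be limit computable. There is a polynomial map $F:\mathbb R^{11}\to\mathbb R^{11}$ with integer coefficients, finitely many complex zeros and a singular root at the origin, at which NM has typical order $\rho_1$ and VNM has typical order $\rho_2$.*

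*More precisely, for each $\eta>0$, both orders in (b) are attained from every sufficiently small nonzero starting point in the cone*

$$|w|\ge\eta|z|,\qquad |v|\ge\eta|z|. \tag{4.1}$$

*Both sequences satisfy $|z_{n+1}|\le|z_n|^\nu$ for $n\ge2$, with a constant $\nu>1$.*

We first prove two lemmas about the system of Section 3.3.

**LEMMA 4.2.** *At a point $x\in\Omega^\iota$ with $\varepsilon$ small, method $\iota$ applied to $G$ is defined and gives $R_\iota(x)+O(\varepsilon^N)$.*

PROOF. By Lemma 3.1 and (3.4),

$$\lambda=\frac{\mu p^2}{\iota}(1+O(\varepsilon)),\qquad |D_\iota|\ge p^4,\qquad D_{3-\iota}=O(\varepsilon p^4). \tag{4.2}$$

Each variable occurring in $Q$ is at least $\frac12\varepsilon^{2S+2}$. Hence, for some $c>0$,

$$|E|\ge c\,\varepsilon^a,\qquad |g|\ge c\,p^{4M}\varepsilon^{2aN}. \tag{4.3}$$

Call a quantity *negligible* if it is $O(|g(x)|\varepsilon^{N+a})$.

*Step 1: negligible terms.* The right-hand side of (3.12) is $O(|g|\varepsilon^{NK-2aN-2a})$, which is negligible.

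Let $\tilde x=O(p)$ be any point. Then $Z(\tilde x)$ and $Z'(\tilde x)$ are $O(p^{5M})$. If also $D_j(\tilde x)=O(\varepsilon p^4)$, then divisibility by $D_j^M$ shows that $G_j(\tilde x)$ and $G_j'(\tilde x)$ are

$$O\bigl((\varepsilon p^4)^{M-1}\bigr)=O\bigl(p^{4M}\varepsilon^{M-1-8S}\bigr).$$

All these terms are negligible by (4.3), since $M-1-8S\ge2aN+N+a$. Taking $\tilde x=x$ and $j=3-\iota$, we find that $G'(x)-G_\iota'(x)$ is negligible and that

$$G'(x)V+G(x)=O(|g|\varepsilon^{N+a}). \tag{4.4}$$

*Step 2: the Jacobian.* Differentiate (3.10), using (3.11) and regarding $g'$ and $h'$ as rows. The terms of $G_\iota'/g$ that do not retain a factor $h$ form the matrix

$$B=f'+f\,\frac{g'}g-\frac{P_1}{E^2}\,h' .$$

The other terms are $O(|h|^j|E|^{-2j-1})$ with $j\ge1$, or $O(|h|^{j-1}|E|^{-2j})$ with $j\ge2$. All are $O(\varepsilon^{K-4a})$. Thus

$$G'(x)=g\,\bigl(B+O(\varepsilon^{a+1})\bigr). \tag{4.5}$$

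The definition of $P_1$ gives $BV=-f$. Since $h'V=\lambda\ne0$, every vector can be written as $\zeta+tV$ with $h'\zeta=0$. Its image under $B$ is

$$r=f'\zeta+\left(\frac{g'\zeta}g-t\right)f .$$

The first component of this equation shows that the coefficient of $f$ equals the first component of $r$. The other seven then show that the components of $\zeta$ other than $\zeta_q$ are $O(|r|)$. Also $\zeta_q=2\mu p\zeta_p$. Finally, $g'/g=O(\varepsilon^{-a})$ gives $t=O(\varepsilon^{-a}|r|)$. Therefore $B$ is invertible and

$$B^{-1}=O(\varepsilon^{-a}). \tag{4.6}$$

By (4.4)–(4.6), $G'(x)$ is invertible, and the Newton point is

$$x^*=x+V+O(\varepsilon^N).$$

This proves the lemma for $\iota=1$.

*Step 3: the variant.* For $\iota=2$, we have $x^*=\frac12(x+R)+O(\varepsilon^N)$. Using $q=h-p^2$ and $R_q=-R_p^2$, we obtain

$$q^*+2(p^*)^2=pR_p+\tfrac12h+O(\varepsilon^N)=O(\varepsilon p^2),\qquad q^*\pm(p^*)^2=O(p^2).$$

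So both $D_1(x^*)$ and $D_2(x^*)$ are $O(\varepsilon p^4)$. By Step 1, $G'(x^*)$ is negligible. Hence (4.4) and (4.5) also hold with $G'(x)+G'(x^*)$ in place of $G'(x)$. The VNM point is therefore

$$x+2V+O(\varepsilon^N)=R(x)+O(\varepsilon^N).\qquad■$$

**LEMMA 4.3.** *Let $z_0$ lie in the cone (4.1), with $t=|z_0|>0$ small. Two steps of method $\iota$ applied to $F$ are defined and give*

$$z_2=(0,0,0,x^{(0)}),\qquad |x^{(0)}-\xi_\iota(s)|\le s^N,$$

*where $s/t^6$ lies between two positive constants depending on $\eta$.*

PROOF. *First step.* The Jacobian $F'$ is block lower triangular. Its upper $3\times3$ block is unipotent, and its lower diagonal block is $\varphi I+G'(x)$.

The lowest-order term of $\varphi$ is a positive multiple of $v^3$. At $z_0$, the lower diagonal block therefore has an inverse of size $O(t^{-3})$. The block beside it is $O(t^3)$, and the last eight components of $F$ are $O(t^4)$. Thus $z_0^*$ is defined and is $O(t)$. Its first three coordinates are $(0,-2w^3,5w^6)$.

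It follows that the last eight rows of $F'(z_0^*)$ are $O(t^7)$. So the VNM point is also defined and is $O(t)$. Its first three coordinates are $(0,-\frac12w^3,2w^6)$.

In both cases, the first iterate has the form

$$z_1=(0,\ u,\ \gamma_\iota u^2,\ x),\qquad x=O(t),$$

where $|u|/t^3$ is bounded above and below.

*Second step.* Since $w=0$ at $z_1$, both methods send the first three coordinates exactly to zero. Let $\mathcal E=u\,\partial_u+v\,\partial_v$. On the parabola $v=\gamma_\iota u^2$, we have $\chi_1=\chi_2=0$, $\mathcal E\chi_\iota=u^6$ and $\mathcal E\chi_{3-\iota}=0$. Therefore

$$\varphi=u^6,\qquad \psi=0,\qquad \mathcal E\varphi=(\iota-1)u^6,\qquad \mathcal E\psi=u^6\xi_\iota(u^2).$$

The last eight Newton equations at $z_1$ read

$$\bigl(u^6I+G'(x)\bigr)(x^*-x)-(\iota-1)u^6x-u^6\xi_\iota(u^2)=-u^6x-G(x).$$

As $G$ vanishes to order $2M$, this gives

$$x^*=(\iota-1)x+\xi_\iota(u^2)+O(t^{2M-18}).$$

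For $\iota=2$, note that $\varphi$, $\psi$ and their first derivatives vanish at $u=v=0$. The last eight VNM equations are thus

$$\bigl(u^6I+G'(x)+G'(x^*)\bigr)(x^+-x)-u^6x-u^6\xi_2(u^2)=-2u^6x-2G(x).$$

They give $x^+=\xi_2(u^2)+O(t^{2M-18})$. For either method, take $s=u^2$ and use $2M-18>6N$. ■

PROOF OF THEOREM 4.1. (a) Choose a rational starting point in the open set. Its iterates are rational and can be computed exactly. The root has algebraic coordinates because it is isolated. Hence, for all large $n$, we can compute a rational number within $1/n$ of $L_n^{1/n}$. These rationals tend to $\rho$.

(b) The numbers $\log_2\rho_\iota$ are positive and limit computable. Take machines with these speeds from Lemma 2.5, form (3.14), and clear denominators.

On the subspace $w=u=v=0$, we have $F=(0,G)$ and $F'=\operatorname{diag}(I,G')$. Both methods preserve this subspace and reduce there to the same methods for $G$. By Lemmas 4.2 and 4.3, Lemma 3.2 applies from the second iterate onwards. It gives $\nu=1+1/(3S)$ and

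$$L_{n+2}=(\Lambda+o(1))\,m_n2^{\Gamma_n}. \tag{4.7}$$

Hence $L_n^{1/n}\to\rho_\iota$.

The proportion of a ball about the origin that lies outside the cone (4.1) tends to zero with $\eta$. So the union, over $\eta>0$, of the interiors of the admissible truncated cones has density one. ■

These orders do not depend on exact arithmetic, or on the terms of $F$ beyond a finite order.

**THEOREM 4.4.** *For each system constructed in Theorem 4.1(b), there is an integer $N_0$ with the following property. Replace $F$ by a $C^1$ map $\tilde F$ such that*

$$|\tilde F(z)-F(z)|+|\tilde F'(z)-F'(z)|=O(|z|^{N_0}),$$

*and allow an error of at most $|z_n|^{N_0}$ in each $z_{n+1}$. From sufficiently small nonzero points of each cone (4.1), NM and VNM still converge to the origin with orders $\rho_1$ and $\rho_2$.*

PROOF. Put $\tau=t$ for the two steps of Lemma 4.3, and $\tau=\varepsilon$ at points $(0,0,0,x)$ with $x\in\Omega^\iota$. At each such point, $z$, $z^*$ and the next iterate are $O(\tau)$. The proofs above show that the matrices inverted by method $\iota$ have inverses of size $O(\tau^{-b})$, for a fixed integer $b$.

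For $j\ge1$, a change of size $O(\tau^{j+2b})$ in the point, or in the values of $F$ and $F'$, therefore changes $z^*$ by $O(\tau^{j+b})$. It changes the next iterate by $O(\tau^j)$. In particular, $z_2$ changes by $O(t^{N_0-4b})$.

Let $N_1=N+2b$ and $N_2=2^\kappa N_1+1$. Consider the points with

$$x\in\Omega^\iota,\qquad |u|,|v|\le\varepsilon^{N_1},\qquad |w|\le\varepsilon^{N_2}. \tag{4.8}$$

For large $N_0$, the perturbed $z_2$ satisfies (4.8), and its $x$-part satisfies the initial condition of Lemma 3.2. At a point satisfying (4.8), the perturbed step obeys (3.5).

The first three coordinates of an unperturbed step are always $(0,O(w^3),O(w^6))$. So the perturbed step has

$$w^+=O(\varepsilon^{N_0-2b}),\qquad u^+,v^+=O(\varepsilon^{3N_2}+\varepsilon^{N_0-2b}).$$

Since $\varepsilon^+\ge\frac12\varepsilon^{2^\kappa}$, the bounds on $w,u,v$ in (4.8) are reproduced when $N_0>2^\kappa N_2+2b$. Lemma 3.2 again gives (4.7). ■

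We return to the two measurements used in [1].

**COROLLARY 4.5.** *For the sequences constructed in Theorem 4.1(b), $\mathrm{COC}_n$ has only finitely many limit points, and all are rational. If the order is irrational, $\mathrm{COC}_n$ does not converge, and it eventually stays a fixed positive distance from the order.*

PROOF. By (4.7) and (2.1), the ratios $t_n=L_{n+1}/L_n$ approach the finite set of rationals $2^km'/m>1$. The first assertion follows from

$$\mathrm{COC}_n=\frac{t_n-1}{1-1/t_{n-1}} .$$

The product $\mathrm{COC}_3\cdots\mathrm{COC}_n$ equals $(L_{n+1}-L_n)/(L_3-L_2)$, which is comparable to $L_n$. So a limit of $\mathrm{COC}_n$, if it existed, would equal the order. ■

Count each value of $F$ or $F'$ as one evaluation, as in [1]. Method $\iota$ uses $\iota+1$ evaluations per step. If its order is $\rho_\iota$, the number of function evaluations needed for $\mathcal D$ correct digits satisfies

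$$\frac{\mathrm{NOFE}}{\ln\mathcal D}\longrightarrow\frac{\iota+1}{\ln\rho_\iota}\qquad(\mathcal D\to\infty). \tag{4.9}$$

Table 1 lists four cases supplied by Theorem 4.1.

**Table 1.** Values of the limit (4.9). They follow from the theorem and are not experimental.

| Order of NM | Order of VNM | Limit for NM | Limit for VNM | Fewer evaluations |
|---|---|---|---|---|
| $2$ | $3$ | 2.89 | 2.73 | VNM |
| $2$ | $2$ | 2.89 | 4.33 | NM |
| $\pi$ | $e$ | 1.75 | 3.00 | NM |
| $3/2$ | $\pi$ | 4.93 | 2.62 | VNM |

**COROLLARY 4.6.** *Consider integer polynomial systems of eleven equations with an isolated root at the origin, at which NM has typical order 2 and VNM has typical order either 2 or 3. No algorithm decides from such a system which case holds. Equivalently, none decides which method typically needs fewer evaluations at all sufficiently high accuracies.*

PROOF. Given a Turing machine, let $\beta_j=1$ if it halts within $j$ steps. Otherwise, let $\beta_j$ be a computed rational within $1/j$ of $\log_23$. Apply Lemma 2.5, with $\kappa=2$, to the speeds $1$ and $\lim\beta_j$, and compute the system (3.14). NM has typical order 2, while VNM has typical order 2 if the Turing machine halts and 3 otherwise. By the first two rows of Table 1, either algorithm would solve the halting problem. ■

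## 5. CONCLUSIONS

The typical orders greater than one of NM and VNM at isolated roots of integer polynomial systems are exactly the limit computable numbers greater than one. Eleven equations suffice to realize any pair of them, and the examples are stable under perturbations of sufficiently high order.

Once singular roots are admitted, the order of one method therefore places no restriction on that of the other. The COC can remain away from the true order however many steps are taken, and the comparison of evaluation counts is undecidable.

The examples do not conflict with the third-order theorem of [1], which assumes a simple root. We make no assertion about starting points outside the set of density one, and we do not know the least number of equations for which Theorem 4.1(b) holds.
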